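# On multiplicative separable regression: trading a non-vanishing integral for computing time, with low-degree lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a regression function $h$ on $[0,1]^d$ that is a product of $d\ge2$ univariate functions of Besov smoothness. Marginal integration is known to reach the unidimensional rate when $|\int h|\ge\omega$ for a fixed $\omega>0$. We ask what this condition is worth when $\omega$ may decrease with the sample size $n$. For bounded $h$, a known design density bounded away from zero and infinity, and errors of finite variance, we build an adaptive wavelet estimator that uses $n^{O(D)}$ operations. Its mean integrated squared error (MISE) is $O(n^{-\rho(\delta)+\epsilon})$ for every $\epsilon>0$, where $\rho$ is explicit and $n^\delta=\max(D,n\omega^2)$. Thus the condition gives, in polynomial time, the exponent obtained without it in time $n^{O(n\omega^2)}$. For the uniform design and Gaussian errors, when $d=2$ or the factors are smooth enough, no polynomial of degree $D$ in the responses has a better exponent under a prior concentrated on the class.

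**Keywords** Nonparametric regression · Multiplicative separable regression function · Wavelet methods · Low-degree polynomials.

**Mathematics Subject Classification** 62G08, 62G20, 68Q17.

## 1 Motivations

Fix $d\ge2$. We observe $n$ independent and identically distributed pairs $(X_m,Y_m)$, with $X_m\in[0,1]^d$ and
$$Y_m=h(X_m)+\xi_m,\qquad h(x)=f_1(x_1)\cdots f_d(x_d).\tag{1}$$
The classical way to estimate $h$ is marginal integration (Linton and Nielsen 1995): integrating out all the variables but one leaves a multiple of one factor. For $d=2$, Chesneau (2013) combined this idea with wavelet thresholding. He obtained the unidimensional rate $(\ln n/n)^{2s_*/(2s_*+1)}$, where $s_*$ is the smaller smoothness. The multiple must not vanish, so his theorem assumes
$$\Big|\int_{[0,1]^d}h(x)\,dx\Big|\ge\omega\tag{2}$$
for a fixed $\omega>0$. He regards this condition as technical. It leaves open how much of the gain in dimension is due to separability, and how much to (2).

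We answer this question at the level of exponents, for all $d$. Give the estimator $n^{O(D)}$ operations, and let $\omega$ depend on $n$. Our bounds depend on these two resources only through
$$n^\delta=\max(D,\ n\omega^2).$$
For instance, take Sobolev or Hölder smoothness $s$. Under the assumptions of Section 2, we attain the MISE $n^{-\rho(\delta)+\epsilon}$ with
$$\rho(\delta)=\min\Big\{\frac{2s}{2s+1},\ \frac{4s+2s(d-2)\delta}{4s+d}\Big\}.$$
If $d=2$ or $s\ge d/2$, this exponent cannot be improved by polynomials of degree $D$, in the Bayesian sense of Theorem 3. For $d\ge3$, condition (2) starts to raise the polynomial-time exponent at $\omega=n^{-1/2}$, and it restores the unidimensional one at $\omega=n^{-s/(2s+1)}$. In the inhomogeneous Besov zone, the same transition already occurs for $d=2$.

Without a constraint on computation, rates of unidimensional type for such structures follow from model selection (Baraud and Birgé 2014). Suzuki *et al.* (2016) obtain optimal rates for alternating minimization started near the truth. Chhor *et al.* (2024) give an efficient and nearly minimax estimator of bivariate low-rank Hölder densities.

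The closest results concern a rank-one tensor in Gaussian noise. Richard and Montanari (2014) observed that side information helps iterative methods, and Zhang and Xia (2018) studied the polynomial-time threshold. Trade-offs between time and signal strength are due to Bhattiprolu *et al.* (2017), Wein *et al.* (2019) and Hastings (2020) for dense factors, and to Ding *et al.* (2024) and Choo and d'Orsi (2021) for sparse ones. Low-degree bounds for estimation were developed by Schramm and Wein (2022), Sohn and Wein (2025) and Fu and Sohn (2026), and applied to graphons by Luo and Gao (2024).

To our knowledge, the rate as a function of $\omega$ is new, as is its coincidence with the trade-off in time. Proving it requires an algorithm for mixtures of sparse and dense factors of unequal sizes, under noise with two moments only.

Section 2 lists the assumptions. Section 3 gives a general MISE bound. Section 4 constructs the wavelet estimator and states the upper and lower bounds. Section 5 contains the proofs.

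## 2 Assumptions and notations

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in $\mathbb L^2$ and in Euclidean spaces. We write
$$h=\lambda\,u_1\otimes\cdots\otimes u_d,\qquad\lambda=\|h\|,\qquad\|u_i\|=1.$$

**(H1)** $\sup|h|\le B$, where $B$ is known.

**(H2)** $\xi_1$ is centered and independent of $X_1$, and $\mathbb E(\xi_1^2)\le\sigma^2$, where $\sigma$ is known.

**(H3)** $X_1$ has a known density $q$, with $0<c_3\le q\le C_3$.

**(H4)** Inequality (2) holds. The number $\omega\ge0$ is unknown and may depend on $n$.

A *tuple* is a family $\mathbf w=(w_1,\dots,w_d)$ of unit vectors of $\mathbb L^2([0,1])$. Its *alignments* are $a_i=a_i(\mathbf w)=\langle w_i,u_i\rangle^2$. Marginal integration uses the tuple $(1,\dots,1)$, and (H4) says that this tuple satisfies $\lambda^2\prod_ia_i\ge\omega^2$.

Throughout, $n$ is large enough. When counting operations, we give unit cost to real arithmetic, to evaluating $q$ or a wavelet, and to drawing a Gaussian variable.

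## 3 MISE result

Let $\mathcal L_1,\dots,\mathcal L_D$, with $D\le n$, be nonempty finite lists of tuples built from the first $\lfloor n/2\rfloor$ observations. A *candidate* is a function $c\,w_1\otimes\cdots\otimes w_d$ truncated to $[-B,B]$, where $\mathbf w$ is in a list and $c\in n^{-1}\mathbb Z\cap[-B,B]$. Let $P_1$ be the law of the candidate obtained by drawing $k\le D$, then $\mathbf w\in\mathcal L_k$, then $c$, all uniformly.

Number the remaining observations $1,\dots,n'$, and put $\kappa=1/(8\sigma^2+32B^2)$. Define recursively
$$\bar g_m=\sum_gP_m(g)g,\qquad z_m(g)=\kappa\big((Y_m-\bar g_m(X_m))^2-(Y_m-g(X_m))^2\big),$$
$$P_{m+1}(g)\propto P_m(g)\big(1+z_m(g)+z_m(g)^2/2\big).$$
Our estimator is
$$\hat h=\frac1{n'}\sum_{m=1}^{n'}\bar g_m.\tag{3}$$
This is the progressive mixture rule of Catoni (2004), with the function $1+z+z^2/2$ of Catoni (2012) in place of the exponential.

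**Theorem 1** *Under* (H1)–(H3), *there is a constant $C$ such that, for every $k\le D$,*
$$\mathbb E\|\hat h-h\|^2\le C\,\mathbb E\Big(\lambda^2\min_{\mathbf w\in\mathcal L_k}\sum_{i=1}^d(1-a_i(\mathbf w))+\frac{\ln(n|\mathcal L_k|)}n\Big).$$

No division by an estimate of $\int h$ is involved. It remains to produce a short list that contains a well-aligned tuple.

## 4 Adaptive wavelet estimation

### 4.1 Wavelet basis on [0,1]

We take a basis of Cohen *et al.* (1993), with coarsest level $\tau$. Level $j\ge\tau$ consists of $2^j$ wavelets $\psi_{j,v}$. They are orthogonal to the constants and satisfy $\sum_v|\psi_{j,v}|\le C2^{j/2}$. We treat the $2^\tau$ scaling functions as the wavelets of level $\tau-1$.

### 4.2 Besov balls

If $\beta_j$ is the vector of coefficients of $f$ at level $j$, let
$$\|f\|_{s,p,r}=\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell_p}\big)_{j\ge\tau-1}\Big\|_{\ell_r}.$$
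Fix $M>0$ and, for each $i$, parameters $p_i,r_i\in[1,\infty]$ and $s_i>0$. When $p_i<2$, we require $s_i\ge1/p_i$. Let $\mathcal H(\omega)$ be the class of separable functions satisfying (H1), (H4) and
$$\|\lambda u_i\|_{s_i,p_i,r_i}\le M,\qquad i=1,\dots,d.\tag{4}$$

The function $\lambda u_i$ is what remains to be estimated when the other factors are known. For fixed $\omega>0$ and $d=2$, (4) amounts, up to constants, to the hypothesis of Chesneau (2013). Suppose that the wavelets are regular enough. Then for $p_i=r_i=2$, (4) says, up to constants, that $h$ lies in an ordinary Sobolev ball. For $p_i=r_i=\infty$, it covers the separable members of a Hölder ball.

Put
$$s_*=\min_is_i,\qquad\rho_*=\frac{2s_*}{2s_*+1},\qquad\nu_i=\Big(\frac1{p_i}-\frac12\Big)_+,\qquad t_i=s_i-\frac{\nu_i}2.$$
The index $t_i$ also governs signal detection in Besov balls (Lepski and Spokoiny 1999). Note that $s_i/(2t_i)\in[1/2,1]$. For $\delta\ge0$, define
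$$\rho(\delta)=\min\Bigg\{\rho_*,\ \min_{I\subset\{1,\dots,d\},\ |I|\ge2}\frac{1+\delta\big(\sum_{i\in I}\frac{s_i}{2t_i}-1\big)}{1+\sum_{i\in I}\frac1{4t_i}}\Bigg\}.\tag{5}$$
Equivalently, $\rho(\delta)$ is the largest $\rho\le\rho_*$ such that
$$\delta+\sum_{i\in I}\frac{\rho-2s_i\delta}{4t_i}\le1-\rho\qquad\text{whenever }|I|\ge2.\tag{6}$$
The function $\rho$ is continuous and nondecreasing. By (6), it equals $\rho_*$ for $\delta\ge1-\rho_*$.

### 4.3 Iterated marginal integration

Let $T=\lceil\ln\ln n\rceil$, $L=\lceil8\ln(4n)\rceil$ and $2^J\le n<2^{J+1}$. Only levels $j\le J$ are used. Cut the first half of the sample into $TL$ blocks of equal size $b$. Remainders are discarded in all such divisions.

For a set $\mathcal O$ of observations and $\Xi\in\mathbb L^2([0,1]^d)$, let
$$\hat\theta_{\mathcal O}(\Xi)=\frac1{|\mathcal O|}\sum_{m\in\mathcal O}\frac{Y_m\Xi(X_m)}{q(X_m)}.$$
With $C_*^2=(B^2+\sigma^2)/c_3$, assumptions (H1)–(H3) give
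$$\mathbb E\,\hat\theta_{\mathcal O}(\Xi)=\langle h,\Xi\rangle,\qquad\mathbb V(\hat\theta_{\mathcal O}(\Xi))\le C_*^2\|\Xi\|^2/|\mathcal O|.\tag{7}$$
Given a tuple, a set $I$ of indices and levels $(j_l)_{l\in I}$, the *marginal array* has the entries
$$\hat\theta_{\mathcal O}\Big(\bigotimes_{l\in I}\psi_{j_l,v_l}\otimes\bigotimes_{l\notin I}w_l\Big).$$
By (7), its covariance is at most $C_*^2/|\mathcal O|$ times the identity.

An *update* uses one block to compute a vector of wavelet coefficients. It replaces one component $w_i$ by the corresponding normalized function, and does nothing if the vector is zero. There are three kinds.

*Linear update.* Choose $i$ and a level. Take the marginal array with $I=\{i\}$.

*Thresholding update.* Choose $i$, and cut the block into $L$ groups of size $b_1$. At every level, take the entrywise median of the $L$ marginal arrays with $I=\{i\}$. Keep the entries whose modulus exceeds $2\varepsilon_1$, where $\varepsilon_1=2C_*/\sqrt{b_1}$.

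*Symmetrized update of order $k$.* Choose $I$ with $|I|\ge2$, an index $i\in I$, and levels $(j_l)_{l\in I}$. Let $E_l$ be the space of coefficient vectors at level $j_l$. Let $\mathcal S_l$ be the orthogonal projection of $E_l^{\otimes k}$ onto the symmetric tensors.

Cut the block into $2kT$ groups of size $b_2$. Compute the marginal array on each group, and add independent $\mathcal N(0,\varepsilon_2^2)$ variables to its entries, where $\varepsilon_2=C_*/\sqrt{b_2}$. Regard each array as a linear map from $E_i$ to $\bigotimes_{l\in I\setminus\{i\}}E_l$.

Start from $F=\mathcal S_iG$, where $G$ is a standard Gaussian tensor. Perform the following step $T$ times, with $2k$ new arrays each time:
$$F\leftarrow\mathcal S_i\,(A_1'\otimes\cdots\otimes A_k')^\top\Big(\bigotimes_{l\in I\setminus\{i\}}\mathcal S_l\Big)(A_1\otimes\cdots\otimes A_k)\,F.\tag{8}$$
Finally, contract the last $k-1$ positions of $F$ with a new standard Gaussian tensor.

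Iteration (8) is inspired by the spectral methods of Wein *et al.* (2019) and Hastings (2020). The use of independent arrays lets us analyze it with second moments only.

*The lists.* Fix $k\le D$. Initially, $\mathcal L_k$ contains all the tuples whose components are either the constant $1$ or a normalized signed sum of at most $k$ distinct wavelets. Such starting points were used for sparse PCA by Ding *et al.* (2024).

There follow $T$ stages, each with its own $L$ blocks. At a stage, we apply every update, with order $k$ for the symmetrized ones, to every tuple of the list on each of the $L$ blocks. The results are added to the list.

A stage multiplies the size of the list by at most $(\ln n)^C$, so $|\mathcal L_k|\le n^{Ck}$. The tensors in (8) have at most $n^{dk}$ entries. Hence the randomized estimator (3) is computed in $n^{CD}$ operations. It depends neither on $\omega$ nor on the Besov parameters.

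### 4.4 Rate of convergence

Fix $\alpha\in[0,1)$ and $\gamma\in(0,\infty]$, and set
$$D=\lceil n^\alpha\rceil,\qquad\omega=n^{-\gamma},\qquad\delta=\max(\alpha,1-2\gamma).\tag{9}$$
The case $\alpha=0$ is polynomial time. The case $\gamma=\infty$ removes (H4).

**Theorem 2** *Assume* (H2) *and* (H3), *and let $\hat h$ be* (3) *with the lists of Section 4.3. For every $\epsilon>0$, there is a constant $C$ such that*
$$\sup_{h\in\mathcal H(\omega)}\mathbb E\|\hat h-h\|^2\le Cn^{-\rho(\delta)+\epsilon}.$$

An estimator has *degree at most $D$* if it is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$ with coefficients in $\mathbb L^2([0,1]^d)$. The coefficients may depend on the design in any measurable way.

**Theorem 3** *Let $q=1$ and $\xi_1\sim\mathcal N(0,1)$, and take the parameters* (9).

(i) *There are priors on $\mathcal H(\omega)$ under which every estimator has Bayes MISE at least $cn^{-\rho_*}$, with $c>0$.*

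(ii) *Suppose that $d=2$, or that $\sum_i1/t_i\le2$. For every $\epsilon>0$, there are priors $\Pi_n$ on separable functions with $\|h\|\le B$ such that $\Pi_n(\mathcal H(\omega))\ge1-n^{-2}$ and every estimator $\tilde h$ of degree at most $D$ satisfies*
$$\int\mathbb E_h\|\tilde h-h\|^2\,\Pi_n(dh)\ge n^{-\rho(\delta)-\epsilon}.$$

Since $|\hat h|\le B$, the bound of Theorem 2 also holds for the Bayes MISE under $\Pi_n$. The two exponents therefore match for the same prior.

*Remark 1* When all the factors have the same parameters,
$$\rho(\delta)=\min\Big\{\frac{2s}{2s+1},\ \frac{4t+(2sd-4t)\delta}{4t+d}\Big\}.$$
This is constant if $d=2$ and $p\ge2$. In every other case, it increases linearly until $\delta=1/(2s+1)$. For $d=2$ and $s=p=1$, it goes from $3/5$ to $2/3$. For $d=4$ and $s=p=2$, it goes from $2/3$ to $4/5$.

*Remark 2* Theorem 3(ii) is unconditional, but it concerns polynomials, and $\hat h$ is not a polynomial. Reading it as a lower bound on running time relies on the usual heuristic that degree $D$ stands for time about $n^D$; see Sohn and Wein (2025) for its scope and limits. We do not prove a bound on running time for all algorithms. For $d\ge3$ and $\sum_i1/t_i>2$, we do not claim that (5) is optimal.

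*Remark 3* The normalization (4) matters. Suppose instead that each $f_i$ itself lies in a fixed Besov ball. Then $h$ has dominating mixed smoothness, and the problem is easier. Under (H1)–(H3), our estimator with $D=1$ then has MISE $O(n^{-\rho_*+\epsilon})$ without (H4). This is checked at the end of the proof of Theorem 2.

## 5 Proofs

The constant $C$ may change from line to line. We write $x\lesssim y$ for $x\le C(\ln n)^Cy$, where $C$ depends on neither $n$ nor $h$.

**Proof of Theorem 1.** Condition on the lists, and let $\|\cdot\|_q$ be the norm of $\mathbb L^2(q)$. With all functions evaluated at $X_m$,
$$z_m(g)=\kappa(g-\bar g_m)(2Y_m-g-\bar g_m).$$
Therefore
$$\sum_gP_m(g)z_m(g)=-\kappa\sum_gP_m(g)(g-\bar g_m)^2,\qquad\mathbb E\big(z_m(g)^2\mid\text{past},X_m\big)\le\frac\kappa2(g-\bar g_m)^2.$$
So the normalizing constant of $P_{m+1}$ has mean at most $1$, and its logarithm has nonpositive mean.

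Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $\ln(1+z+z^2/2)\ge z-z^2/2$. From $P_{n'+1}(g)\le1$ we deduce
$$\sum_m\mathbb E\big(z_m(g)-z_m(g)^2/2\big)\le\ln(1/P_1(g)).$$
Given the past, $z_m(g)$ has mean $\kappa(\|\bar g_m-h\|_q^2-\|g-h\|_q^2)$. The mean of $z_m(g)^2/2$ is at most $\frac\kappa2(\|\bar g_m-h\|_q^2+\|g-h\|_q^2)$. By convexity, for every candidate $g$,
$$\mathbb E\|\hat h-h\|_q^2\le3\|g-h\|_q^2+\frac{2\ln(1/P_1(g))}{\kappa n'}.$$

The squared distance from $h$ to the line spanned by $w_1\otimes\cdots\otimes w_d$ is
$$\lambda^2\Big(1-\prod_ia_i\Big)\le\lambda^2\sum_i(1-a_i).$$
Rounding the amplitude adds at most $n^{-2}$, and truncation does not increase the distance. We conclude with (H3). □

**Proof of Theorem 2.** We may decrease $\alpha$ and increase $\gamma$ in the analysis, since this discards lists and enlarges the class. So we assume $\delta\le1-\rho_*$. Put $\rho=\rho(\delta)$ and $\Delta=n^\delta$. If $\lambda^2\le n^{-\rho+\epsilon}$, Theorem 1 with $k=1$ gives the result. From now on, $\lambda^2>n^{-\rho+\epsilon}$.

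*Step 1: a flat part of each factor.* By (A1) in the Appendix, the levels up to $J$ carry at least half of $\|u_i\|^2$. Hence some level $j_i\le J$, of size $K_i$, carries a mass $\gtrsim1$. Let $\bar u_i$ be the normalized projection of $u_i$ on this level.

Order its squared coefficients decreasingly, as $y_1\ge y_2\ge\cdots$. Then $\sum_Ny_N\le(1+\ln K_i)\max_NNy_N$. So this level contains a set $S_i$ of $N_i$ coefficients of $u_i$ whose squares are all $\gtrsim1/N_i$. Condition (4), together with $N_i\le K_i$ when $p_i\ge2$, gives
$$N_i^{\nu_i}K_i^{s_i-\nu_i}\lesssim1/\lambda.\tag{10}$$
Put
$$W_i=\min\big(N_i/\Delta,\ \sqrt{K_i/\Delta}\big).$$
Inserting $K_i\ge N_i$ in (10) gives $N_i\lesssim n^{\rho/(2s_i)}\le n^{1-\rho}$. Inserting $N_i\ge\Delta W_i$ and $K_i\ge\Delta W_i^2$ gives $W_i\lesssim n^{(\rho-2s_i\delta)/(4t_i)}$. Consequently,
$$n\lambda^2\gtrsim n^\epsilon N_i\quad\text{for all }i,\qquad n\lambda^2\gtrsim n^\epsilon\Delta\prod_{i\in I}W_i\quad\text{for all }I.\tag{11}$$
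The second inequality follows from (6) if $|I|\ge2$, from the first inequality if $|I|=1$, and from $\delta\le1-\rho$ if $I=\emptyset$.

*Step 2: the effect of one update.* For a tuple, define
$$\mathcal E_I=n\lambda^2\prod_{l\notin I}a_l,\qquad\mathcal E_i=\mathcal E_{\{i\}}.$$
Let $a_i'$ denote the alignment after an update of $w_i$.

**Lemma 1** *Fix $\eta>0$ and a tuple independent of the block. Under its hypothesis, each of the following conclusions holds with probability at least $1/2$.*

(a) *If $\mathcal E_i\ge n^\eta$, the linear update at level $j_i$ gives $a_i'\gtrsim\min(1,\mathcal E_i/K_i)$.*

(b) *If $\mathcal E_i\ge n^\eta N_i$, the thresholding update gives $a_i'\gtrsim1$.*

(c) *If $\mathcal E_i\gtrsim n\lambda^2$, the thresholding update gives $\lambda^2(1-a_i')\lesssim n^{-\rho_*}$.*

(d) *Let $|I|\ge2$ and $i\in I$, with $k\le K_i=\min_{l\in I}K_l$. If*
$$\mathcal E_I\ge n^{2\eta}k\prod_{l\in I}\sqrt{K_l/k},$$
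*the symmetrized update of order $k$ at the levels $(j_l)_{l\in I}$ gives $a_i'\gtrsim1$.*

*Proof of* (a). The array $A$ has mean $\Lambda\bar u_i$, with $\Lambda^2\gtrsim\mathcal E_i/n$. By (7) and the Markov inequality, with probability at least $1/2$,
$$|\langle A,\bar u_i\rangle-\Lambda|\le2C_*/\sqrt b,\qquad\|A-\Lambda\bar u_i\|^2\le4K_iC_*^2/b.$$
The first bound is at most $|\Lambda|/2$. Hence $\langle A,\bar u_i\rangle^2/\|A\|^2\gtrsim\min(1,\mathcal E_i/K_i)$. Multiplying by $\langle\bar u_i,u_i\rangle^2\gtrsim1$ gives (a).

*Proof of* (b) *and* (c). Here the target is $\theta=c\lambda u_i$, where $c=\prod_{l\ne i}\langle w_l,u_l\rangle$. By the Chebyshev and Hoeffding inequalities, a median misses its coefficient by more than $\varepsilon_1$ with probability at most $e^{-L/8}$. There are at most $2n$ coefficients. So none is missed, with probability at least $1/2$. We work on this event, and call $\hat f$ the thresholded function.

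A retained coefficient has the correct sign and is at most twice the true one in modulus. Hence $\langle\hat f,\theta\rangle\ge\|\hat f\|^2/2$. Under the hypothesis of (b), the coefficients of $\theta$ in $S_i$ exceed $3\varepsilon_1$ in modulus. They are retained with at least two thirds of their size. Thus
$$a_i'\ge\|\hat f\|^2/(4\|\theta\|^2)\gtrsim1.$$

For (c), the error on a coefficient $\theta_{j,v}$ with $j\le J$ is at most $3\min(|\theta_{j,v}|,\varepsilon_1)$. By (A1), $\|\hat f-\theta\|^2\lesssim n^{-\rho_*}$. Comparing with the distance from $\theta$ to the line $\mathbb R\hat f$ gives $c^2\lambda^2(1-a_i')\le\|\hat f-\theta\|^2$. Finally, $c^2\gtrsim1$.

*Proof of* (d). Put $\bar K_l=K_l/k\ge1$. The arrays in (8) are independent. They have mean $\Lambda\bigotimes_{l\in I}\bar u_l$ and covariance at most $2\varepsilon_2^2$ times the identity. Since $\Lambda^2\gtrsim\mathcal E_I/n$ and $\varepsilon_2^2\lesssim k/n$,
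$$\Lambda^2\ge n^\eta\varepsilon_2^2\prod_{l\in I}\bar K_l^{1/2}.\tag{12}$$
We first bound a weighted norm of the final tensor from above. We then bound its coordinate along $\bar u_i^{\otimes k}$ from below.

For weights $\theta_l\ge1/\bar K_l$, let
$$Q_l=\bar u_l\bar u_l^\top+\theta_l(\mathrm{Id}-\bar u_l\bar u_l^\top),\qquad\|F\|_\theta^2=\Big\langle F,\Big(\bigotimes_lQ_l^{\otimes k}\Big)F\Big\rangle.$$
The product runs over the indices carried by $F$. For $R\subset\{1,\dots,k\}$, let $\Pi_{R,l}$ act on $E_l^{\otimes k}$ as the identity at the positions in $R$, and as $\bar u_l\bar u_l^\top$ elsewhere. We claim that
$$\Pi_{R,l}\preceq\max(1,\theta_l^{-1})^{|R|}Q_l^{\otimes k},\qquad\operatorname{tr}\big(\mathcal S_lQ_l^{\otimes k}\Pi_{R,l}\big)\le e^k(2\bar K_l\theta_l)^{|R|}.\tag{13}$$
The first inequality holds position by position.

For the second, write $\mathcal S_l$ as an average over permutations. The trace for one permutation is a product over its cycles. A cycle that leaves $R$ contributes $1$. A cycle of length $\ell$ inside $R$ contributes
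$$1+(K_l-1)\theta_l^\ell\le\max(1,\theta_l)^\ell(1+y),\qquad y=K_l\min(1,\theta_l).$$
Generate a uniform permutation by inserting its elements one at a time, with those of $R$ last. The $m$-th element opens a new cycle with probability $1/m$, independently of the others. The trace is therefore at most
$$\max(1,\theta_l)^{|R|}\prod_{m=k-|R|+1}^k\Big(1+\frac ym\Big)\le\frac{k^k}{k!}\big(\max(1,\theta_l)+\bar K_l\theta_l\big)^{|R|}.$$
This proves (13), because $\max(1,\theta_l)\le\bar K_l\theta_l$.

Each half of (8) maps a tensor $F$, carrying a set $I_{\rm in}$ of indices, to a tensor $F'$ carrying $I_{\rm out}=I\setminus I_{\rm in}$. Since $F'$ is multilinear in $k$ independent arrays, $\mathbb E\|F'\|_\theta^2$ is monotone in their second moment matrices. For an upper bound, we may thus take their covariance equal to $2\varepsilon_2^2\,\mathrm{Id}$. Before symmetrization, the second moment matrix of the image of $F$ is then
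$$\sum_R\Lambda^{2(k-|R|)}(2\varepsilon_2^2)^{|R|}\Big\langle F,\Big(\bigotimes_{l\in I_{\rm in}}\Pi_{R,l}\Big)F\Big\rangle\bigotimes_{l\in I_{\rm out}}\Pi_{R,l}.$$
As $\mathcal S_l$ commutes with $Q_l^{\otimes k}$, (13) and the binomial formula give
$$\mathbb E\big(\|F'\|_\theta^2\mid F\big)\le C^k\Big(\Lambda^2+\varepsilon_2^2\prod_{l\in I_{\rm in}}\max(1,\theta_l^{-1})\prod_{l\in I_{\rm out}}\bar K_l\theta_l\Big)^k\|F\|_\theta^2.\tag{14}$$

We now choose the weights. Let $\bar K'=\prod_{l\in I\setminus\{i\}}\bar K_l$, so that $\bar K'\ge\bar K_i$. Suppose that a round of (8) starts with the weight $\theta_i\ge1/\bar K_i$. The number
$$\vartheta=\min(1,\theta_i)\sqrt{\bar K_i/\bar K'}$$
lies in $[1/\bar K',1]$. We can therefore give the other indices weights $\theta_l\in[1/\bar K_l,1]$ whose product is $\vartheta$. At the end of the round, give index $i$ the new weight $n^\eta\min(1,\theta_i)$.

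The product multiplying $\varepsilon_2^2$ in (14) is then $\sqrt{\bar K_i\bar K'}$ for the first half, and $n^\eta\sqrt{\bar K_i\bar K'}$ for the second. By (12), each half multiplies the mean squared norm by at most $(C\Lambda^2)^k$.

Start with $\theta_i=1/\bar K_i$. By (13) with $R=\{1,\dots,k\}$, the initial mean squared norm is at most $(2e)^k$. The weight reaches $n^\eta$ after a bounded number of rounds, and stays there. So the final tensor satisfies
$$\mathbb E\|F\|_\theta^2\le C^{kT}\Lambda^{4kT},\qquad\theta_i=n^\eta.\tag{15}$$

Next, let $H=\langle F,\bar u_i^{\otimes k}\rangle$. Let $H_m$ be its conditional mean given $G$ and the first $m$ arrays. Then $H_0$ is $\Lambda^{2kT}$ times a standard Gaussian variable, and $H_{2kT}=H$.

By multilinearity, $H_m$ is a linear form in the $m$-th array, with coefficients determined by the past. Dividing by $\varepsilon_2$ times the norm of this form, we can write
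$$\frac{H_{m-1}}{H_m}=\frac y{y+U+V}.$$
Here $y$ is determined by the past, $U$ has conditional second moment at most $1$, and $V$ is an independent standard Gaussian variable, coming from the added noise.

We have $\mathbb E|x+V|^{-1/2}\le C(1+|x|)^{-1/2}$ for all real $x$, and $|y|\le(1+|U|)(1+|y+U|)$. So the conditional mean of $|H_{m-1}/H_m|^{1/2}$ is at most $C$. It follows that
$$\mathbb E|H|^{-1/2}\le C^{kT}|\Lambda|^{-kT}.$$
With (15) and the Markov inequality, this shows that, with probability at least $0.9$,
$$\|F\|_\theta^2\le C^{kT}H^2\le C^{kT}\|F\|^2.$$

Decompose $F$ orthogonally according to the number $\ell$ of positions orthogonal to $\bar u_i$. Let $\bar\ell$ be the mean of $\ell$ for the normalized squared norms of these components. The Jensen inequality gives $n^{\eta\bar\ell}\le C^{kT}$, so $\bar\ell/k=O(T/\ln n)\to0$. By symmetry, the contraction of the first position of $F$ with $\bar u_i$ has squared norm $(1-\bar\ell/k)\|F\|^2$.

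Given $F$, the output vector thus has a centered Gaussian coordinate along $\bar u_i$, of variance $(1-o(1))\|F\|^2$. Its orthogonal part has mean squared norm $o(\|F\|^2)$. With conditional probability $1-o(1)$, its squared cosine with $\bar u_i$ exceeds $1/2$. This proves (d). □

Each stage offers $L$ independent attempts at any given update, and they all fail with probability at most $2^{-L}$. Below we follow a path of updates whose length is bounded independently of $n$. It fits within the $T$ stages, and all its updates succeed with probability $1-O(n^{-2})$. We work on this event.

*Step 3: reaching the level $\Delta$.* We show that some list $\mathcal L_k$, with $k\le\Delta$, contains a tuple such that
$$\mathcal E_\emptyset\gtrsim\Delta\quad\text{and}\quad\mathcal E_\emptyset\gtrsim n^{\eta_0}\quad\text{for a fixed }\eta_0>0.\tag{16}$$

If $\delta=1-2\gamma>\alpha$, take $k=1$ and the tuple $(1,\dots,1)$. Then (H4) gives $\mathcal E_\emptyset\ge n\omega^2=\Delta$.

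Otherwise $\delta=\alpha$, and we take $k=\lfloor\Delta\rfloor$. Put $W_l^+=\max(1,W_l)$. By (11),
$$n\lambda^2\gtrsim n^\epsilon\Delta\prod_{l=1}^dW_l^+.\tag{17}$$
Start with $w_l$ equal to the normalized sum of $\min(k,N_l)$ wavelets from $S_l$, with the signs of the coefficients of $u_l$. Then $a_l\gtrsim\min(1,\Delta/N_l)$. This gives $a_l\gtrsim1/W_l^+$, except possibly on
$$I=\{l:\ \sqrt{K_l/\Delta}<N_l/\Delta\}.$$
For $l\in I$, the inequality $N_l\le K_l$ forces $K_l>\Delta$. Thus $W_l^+=\sqrt{K_l/\Delta}$, and (17) yields
$$\mathcal E_I\gtrsim n^\epsilon\Delta\prod_{l\in I}\sqrt{K_l/\Delta}.\tag{18}$$

While $|I|\ge2$, apply Lemma 1(d) to an index with the smallest $K_i$. It gives $a_i\gtrsim1$. Remove this index from $I$; then (18) remains true. If one index $i$ is left, (18) reads $\mathcal E_i\gtrsim n^\epsilon\sqrt{\Delta K_i}$, and Lemma 1(a) gives $a_i\gtrsim1/W_i^+$.

Now $a_l\gtrsim1/W_l^+$ for every $l$. By (17), $\mathcal E_\emptyset\gtrsim n^\epsilon\Delta$, which proves (16).

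*Step 4: ascent.* From here on, the two resources are treated identically. Starting from (16), we *settle* the indices one at a time. A settled index has $a_i\gtrsim1$ and is left unchanged for the rest of this step. Let $I$ be the set of unsettled indices, initially all of them.

If $I=\{i\}$, then $\mathcal E_i\gtrsim n\lambda^2$. By (11) and Lemma 1(b), we can settle $i$.

Suppose that $|I|\ge2$. Put $\Delta'=\mathcal E_\emptyset$ and
$$W_l'=\min\big(N_l/\Delta',\ \sqrt{K_l/\Delta'}\big).$$
Since $\Delta'\gtrsim\Delta$, we have $W_l'\lesssim W_l\sqrt{\Delta/\Delta'}$. Also $\prod_{l\in I}a_l\lesssim\Delta'/(n\lambda^2)$. So (11) gives
$$\prod_{l\in I}a_lW_l'\lesssim\frac\Delta{n\lambda^2}\prod_{l\in I}W_l\lesssim n^{-\epsilon}.$$
Choose $i\in I$ with $a_iW_i'\lesssim n^{-\epsilon/d}$, and recall that $\mathcal E_i=\Delta'/a_i\ge\Delta'$. There are two cases.

- If $W_i'=N_i/\Delta'$, then $\mathcal E_i\gtrsim n^{\epsilon/d}N_i$. Lemma 1(b) settles $i$.
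- Otherwise, $\mathcal E_i/K_i\gtrsim n^{2\epsilon/d}a_i$. Lemma 1(a) settles $i$ if $\mathcal E_i\ge K_i$. If $\mathcal E_i<K_i$, it multiplies $a_i$ by at least $n^{\epsilon/d}$.

Settling happens at most $d$ times, and each time $\mathcal E_\emptyset$ loses at most a power of $\ln n$. Every other update increases $\mathcal E_\emptyset$ by a factor of at least $n^{\epsilon/d}$. Hence (16) persists. As $1\le\mathcal E_\emptyset\le nB^2$, all the indices are settled after a bounded number of updates.

*Step 5: conclusion.* Apply Lemma 1(c) to $i=1,\dots,d$ in turn. Each application gives $\lambda^2(1-a_i)\lesssim n^{-\rho_*}$. Since $\lambda^2>n^{-\rho_*+\epsilon}$, it also gives $a_i\ge1/2$, so the next application is allowed. Moreover,
$$\frac{\ln(n|\mathcal L_k|)}n\lesssim\frac\Delta n\le n^{-\rho_*}.$$
The failure event contributes $O(n^{-2})$. Theorem 1 now proves Theorem 2.

Finally, consider the setting of Remark 3. Condition (4) holds for some $M$, and Step 1 gives $N_i^{s_i}\lesssim1/\|f_i\|$ with $\|f_i\|\le C$. Hence $\prod_iN_i\lesssim\lambda^{-1/s_*}$. Since $W_i\le N_i$, (11) holds with $\Delta=1$ whenever $\lambda^2>n^{-\rho_*+\epsilon}$. The other steps are unchanged. □

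The next lemma adapts the dual certificate of Sohn and Wein (2025) to rectangular tensors in which one coordinate of each factor is known. This coordinate will carry the integral of $h$.

**Lemma 2** *Let $d'\ge2$, $\Delta\ge D\ge1$, $K_i\ge4\Delta$ and $\pi_i=\sqrt{\Delta/K_i}$ for $i\le d'$. Put $\chi_{i,0}=\sqrt\Delta$, and let the $\chi_{i,v}$, $1\le v\le K_i$, be independent Bernoulli$(\pi_i)$ variables. Observe*
$$Z_{\mathbf v}=\Theta_{\mathbf v}+G_{\mathbf v},\qquad\Theta_{\mathbf v}=\mu\prod_i\chi_{i,v_i},\qquad0\le v_i\le K_i,$$
*where $G$ is an independent standard Gaussian tensor. Put $\chi=\prod_i\chi_{i,1}$ and $\pi=\prod_i\pi_i$. There are $c,C>0$, depending only on $d'$, such that if $\mu^2\Delta^{d'-1}\le c$, every polynomial $\mathcal P$ of degree at most $D$ satisfies*
$$\mathbb E(\mathcal P(Z)-\chi)^2\ge\pi-C\pi^2.$$

*Proof.* Call the pairs $(i,v)$ with $v\ge1$ *vertices*, and the pairs $(i,1)$ *roots*. Regard $\mathbf v$ as an edge containing those $(i,v_i)$ for which $v_i\ge1$.

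Let $\mathcal A$ be the family of multisets $\mathbf g$ of at most $D$ edges, each joined to a root by a chain of intersecting edges of $\mathbf g$. The empty multiset is included. Let $V(\mathbf g)$ consist of the roots and the vertices covered by $\mathbf g$. Let $\mathbb I_{\mathbf g}$ be the indicator that $\chi_{i,v}=0$ throughout $V(\mathbf g)$, divided by its probability. With multi-index notation and monic Hermite polynomials, set
$$c_{\mathbf g}=\mathbb E(\chi\Theta^{\mathbf g}),\qquad\Gamma=\sum_{\mathbf g\in\mathcal A}\frac{c_{\mathbf g}}{\mathbf g!}\,\mathrm{He}_{\mathbf g}(G)\,\mathbb I_{\mathbf g}.$$

We claim that $\mathbb E(\Gamma\mathcal P(Z))=\mathbb E(\chi\mathcal P(Z))$. Let $\mathcal Q(x)=\mathbb E\mathcal P(x+G)$, a polynomial of degree at most $D$. By Gaussian integration by parts, the claim is
$$\sum_{\mathbf g\in\mathcal A}\frac{c_{\mathbf g}}{\mathbf g!}\,\mathbb E\big(\mathbb I_{\mathbf g}\,\partial^{\mathbf g}\mathcal Q(\Theta)\big)=\mathbb E(\chi\mathcal Q(\Theta)).$$
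It suffices to treat a monomial $\mathcal Q(x)=x^{\mathbf g'}$. A term vanishes unless $\mathbf g\le\mathbf g'$ and $\mathbf g'-\mathbf g$ avoids $V(\mathbf g)$. Exactly one $\mathbf g$ has these properties: the part of $\mathbf g'$ joined to the roots. By independence, its term is $c_{\mathbf g}\mathbb E(\Theta^{\mathbf g'-\mathbf g})=\mathbb E(\chi\Theta^{\mathbf g'})$. This proves the claim.

The Cauchy–Schwarz inequality now gives $\mathbb E(\mathcal P(Z)-\chi)^2\ge\pi-\mathbb E(\Gamma^2)$. Let $z(\mathbf g)$ count the zero coordinates in the edges of $\mathbf g$, with multiplicity. By orthogonality of the Hermite polynomials and $\pi_i\le1/2$,
$$\mathbb E(\Gamma^2)\le\sum_{\mathbf g\in\mathcal A}\mu^{2|\mathbf g|}\Delta^{z(\mathbf g)}\prod_{(i,v)\in V(\mathbf g)}2\pi_i^2.$$

Encode a multiset of $\ell$ edges by a breadth-first search from the roots, recording at each vertex its edges not yet recorded. There are at most $d'(\ell+1)$ vertices. So the numbers of edges recorded at the successive vertices can be chosen in at most $2^{(d'+1)(\ell+1)}$ ways.

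For each recorded edge, each of the other $d'-1$ coordinates is of one of three types:

- it is zero, with weight $\Delta$;
- it is a vertex already seen, with at most $D+1\le2\Delta$ choices;
- it is a new vertex, with total weight at most $2K_i\pi_i^2=2\Delta$.

Therefore
$$\mathbb E(\Gamma^2)\le2^{d'}\pi^2\sum_{\ell\ge0}2^{(d'+1)(\ell+1)}\big(\mu^2(5\Delta)^{d'-1}\big)^\ell\le C\pi^2$$
when $c$ is small enough. □

**Proof of Theorem 3.** (i) Take $i$ with $s_i=s_*$, and $2^j\asymp n^{1/(2s_*+1)}$. Let
$$h(x)=\omega+c\,n^{-1/2}\sum_v\pm\psi_{j,v}(x_i),$$
with independent uniform signs. For a small $c\le1/2$, all these functions belong to $\mathcal H(\omega)$. Changing one sign gives a Kullback–Leibler divergence $2c^2$, hence a total variation distance at most $c$. So every rule misjudges each sign with probability at least $1/4$. The Bayes MISE is at least $c^22^j/(4n)\asymp n^{-\rho_*}$.

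(ii) If $\rho(\delta)=\rho_*$, use (i). Otherwise, choose $\eta>0$ so small that, with $\delta'=\delta+2\eta$ and $\rho=\rho(\delta')$,
$$\rho<\rho_*,\qquad\rho+3\eta\le\rho(\delta)+\epsilon.$$
Put $\Delta=n^{\delta'}$, so that $\Delta\ge D$.

*Step 1: the levels.* Let $I$ be a set of smallest cardinality attaining the minimum in (5) at $\delta'$. Put $d'=|I|$ and
$$y_i=\frac{\rho-2s_i\delta'}{4t_i}=\frac{s_i}{2t_i}\Big(\frac\rho{2s_i}-\delta'\Big).$$
Then $1-\rho=\delta'+\sum_{i\in I}y_i$.

We claim that $y_i>0$ on $I$. Suppose that $y_i\le0$. If $d'\ge3$, then $I\setminus\{i\}$ also attains the minimum, which is excluded. If $I=\{i,l\}$, recall that $s_i/(2t_i)$ and $s_l/(2t_l)$ lie in $[1/2,1]$. We get $1-\rho\le\rho/(2s_l)$ when $y_l\ge0$, and $1-\rho\le\rho/(4s_i)+\rho/(4s_l)$ otherwise. Both contradict $\rho<\rho_*$.

For $i\in I$, choose $K_i=2^{j_i}\asymp\Delta n^{2y_i}$ and put $N_i=\sqrt{\Delta K_i}$. We check that, for some $c>0$,
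$$\prod_{i\in I}K_i\le n^{1-c}.\tag{19}$$
Since $s_i\ge t_i$, we have $\delta'+2y_i\le\rho/(2t_i)$. This proves (19) when $\sum_i1/t_i\le2$.

When $d=2$, the product has order $n^{2(1-\rho)}$. Put $\bar a=1/(4t_1)+1/(4t_2)$. Then $1/(1+\bar a)\le\rho<\rho_*$, so $\bar a>1/(2s_*)$. Each $t_i$ either equals $s_i$ or exceeds $1/2$. If $s_*\le1/2$, we would have $t_1,t_2\ge s_*$, a contradiction. Hence $s_*>1/2$ and $t_1,t_2>1/2$. This gives $\bar a<1$ and $\rho>1/2$, which proves (19).

*Step 2: the prior.* For $i\in I$, let $e_{i,0}=1$, and let $e_{i,1},\dots,e_{i,K_i}$ be the following orthonormal basis of level $j_i$. If $p_i<2$, take the wavelets themselves. If $p_i\ge2$, take the functions whose coefficient vectors are the columns of a normalized Hadamard matrix, each column multiplied by an independent random sign.

With the variables of Lemma 2, define
$$f_i=\sum_{v=0}^{K_i}\chi_{i,v}e_{i,v},\qquad h=\beta\bigotimes_{i\in I}f_i,\qquad\beta^2=n^{-1-2\eta}\Delta^{1-d'}.$$
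The factors outside $I$ are equal to $1$. We have
$$\int h=\beta\Delta^{d'/2}=n^{(\delta-1)/2}\ge\omega,\qquad\beta^2\prod_{i\in I}N_i\asymp n^{-\rho-2\eta}.\tag{20}$$
Also, $\|h\|^2\le\beta^2\prod_i(2K_i)\le B^2$ by (19).

By the Chernoff and Hoeffding inequalities, the following hold for all $i\in I$ with probability at least $1-n^{-2}$. First, $\sum_{v\ge1}\chi_{i,v}\le2N_i$. Second, when $p_i\ge2$, the coefficients of $f_i$ at level $j_i$ are at most $(\ln n)\sqrt{N_i/K_i}$ in modulus. On this event,
$$\|f_i\|\lesssim\sqrt{N_i},\qquad\sup|f_i|\lesssim\sqrt{K_i},$$
$$\|f_i\|_{s_i,p_i,r_i}\lesssim\sqrt{N_i}\,N_i^{\nu_i}K_i^{s_i-\nu_i}\asymp\sqrt{N_i}\,n^{\rho/2}.$$
By (20), $\|\lambda u_i\|_{s_i,p_i,r_i}\lesssim n^{-\eta}$ for $i\in I$. For $i\notin I$, this norm is $O(\lambda)=o(1)$. By (19), $\sup|h|=o(1)$. Hence $h\in\mathcal H(\omega)$ on this event.

*Step 3: reduction to Lemma 2.* Condition on the random signs. Put $e_{\mathbf v}=\bigotimes_{i\in I}e_{i,v_i}$, and let $\Psi$ be the matrix with entries $e_{\mathbf v}(X_m)$. Its rows are independent, have second moment matrix $\mathrm{Id}$, and have squared norm at most $C\prod_iK_i$. By (19) and (A2), $\Psi^\top\Psi\preceq2n\,\mathrm{Id}$ with probability at least $1/2$. Condition on such a design.

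Take $Z$ as in Lemma 2, with $\mu=\beta\sqrt{2n}$, and an independent standard Gaussian vector $\zeta$. Given the variables $\chi_{i,v}$, the vector
$$\frac{\Psi Z}{\sqrt{2n}}+\Big(\mathrm{Id}-\frac{\Psi\Psi^\top}{2n}\Big)^{1/2}\zeta$$
is Gaussian, with mean $(h(X_m))_{m\le n}$ and identity covariance. We may therefore substitute it for the vector of responses.

If $\tilde h$ has degree at most $D$, the mean of $\langle\tilde h,e_{\mathbf v}\rangle$ over $\zeta$ is a polynomial of degree at most $D$ in $Z$. By the Jensen inequality, this averaging does not increase the squared error in estimating
$$\langle h,e_{\mathbf v}\rangle=\beta\prod_i\chi_{i,v_i}.$$
We have $\mu^2\Delta^{d'-1}=2n^{-2\eta}\to0$ and $\pi_i\to0$. By Lemma 2 and symmetry, this error is at least $\beta^2\pi/2$ for every $\mathbf v$ with positive coordinates.

We sum over these $\mathbf v$, using the Bessel inequality and $K_i\pi_i=N_i$. By (20), the Bayes MISE is at least
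$$\frac14\beta^2\prod_{i\in I}N_i\ge n^{-\rho-3\eta}\ge n^{-\rho(\delta)-\epsilon}.$$
This proves Theorem 3. □

## Appendix

We record the two standard facts used above.

**(A1)** *Let $\|f\|_{s,p,r}\le M$, with $s>0$, and with $s\ge1/p$ if $p<2$. For $0<\varepsilon\le1$ and $2^J\le n<2^{J+1}$,*
$$\sum_{j>J}\|\beta_j\|^2\le Cn^{-2s/(2s+1)},\qquad\sum_{j,v}\min(\beta_{j,v}^2,\varepsilon^2)\le C\varepsilon^{4s/(2s+1)}.$$

Indeed, with $\bar p=\min(p,2)$, we have $\|\beta_j\|\le\|\beta_j\|_{\ell_{\bar p}}\le C2^{-j(s+1/2-1/\bar p)}$. This gives the first bound. Level $j$ contributes at most
$$C\min\big(2^j\varepsilon^2,\ \varepsilon^{2-\bar p}2^{-j(s\bar p+\bar p/2-1)}\big)$$
to the second sum. Splitting at $2^j\asymp\varepsilon^{-2/(2s+1)}$ gives the second bound.

**(A2)** (Tropp 2012, Theorem 1.1) *Let $R_1,\dots,R_n$ be independent positive semidefinite $N\times N$ matrices, with mean $\mathrm{Id}$ and operator norm at most $K$. Then*
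$$\mathbb P\Big(\lambda_{\max}\Big(\sum_mR_m\Big)\ge2n\Big)\le N(e/4)^{n/K}.$$
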